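# The Limit Of Trace Regularization When True Labels Are Ambiguous

Claude

*Autonomous unpublished manuscript*

## Abstract

Tanno et al. recover the confusion matrices of noisy annotators by minimizing the trace of their mean. Their guarantee requires each image to have a single true label. We determine how far this requirement can be relaxed. We keep their assumption that the true and estimated mean matrices are diagonally dominant, and assume that the stacked true matrices have full column rank. For $L$ classes and $2\le\tau<L$, trace minimization recovers every such crowd with mean-matrix trace above $\tau$ **if and only if** the convex hull of the true class posteriors contains every distribution whose entries are at most $1/(\tau-1)$. In particular, for $\tau>2$ no image needs to be close to unambiguous. For each crowd with positive entries and a doubly stochastic mean, we also locate the individual threshold within a factor $1+O(1/\text{trace})$. Two examples show how recovery fails. Beyond their threshold, annotators with uniform errors are assigned a skill close to chance. For every crowd with positive entries and $L\ge3$, the scattering condition that suffices for volume regularization does not suffice for the trace.

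## 1. Introduction

When labels come from several unreliable annotators, a classifier can be trained together with a confusion matrix (CM) for each annotator. Many combinations of classifier and CMs explain the same labels, so a selection rule is needed. Tanno et al. [1] select the CMs whose mean has the smallest trace. They prove that this rule is correct when the true and estimated mean CMs are diagonally dominant.

That proof assumes one true label per image, and [1] lists ambiguous images as a limitation. Later work handles ambiguity by replacing the trace with a volume penalty [4, 5]. This leaves open whether the trace needs *anchor points*, that is, images whose class is certain.

In this paper, we show that it usually does not, and we find the exact point at which it stops working. The tolerated ambiguity is set by the trace itself. For example, take ten classes and a mean skill of 45%, so that the trace is 4.5. Suppose that every image has a posterior that is uniform on three classes, and that all triples occur. Under the dominance and rank assumptions, the CMs are recovered, although no classifier can be right more than a third of the time.

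Our results are as follows.

- Theorem 1 characterizes the sets of posteriors that work for all full-rank, diagonally dominant crowds above a given trace.
- Theorem 2 gives nearly matching bounds for an individual crowd.
- Theorem 3 gives an $N^{-1/2}$ error rate for the regularized loss. It assumes finitely many image types, an invertible mean CM and an enforced dominance margin.
- Section 3 gives two examples of failure.

**Other Related Works.** The trace argument originates with Sukhbaatar et al. [2], and Zhang et al. [3] adapt it to segmentation. Both use a single true label. Total variation regularization [6] assumes anchor points.

The closest anchor-free guarantees concern volume. Li et al. [4] and Ibrahim et al. [5] identify CMs when the posteriors are *sufficiently scattered*, a condition from matrix factorization [7, 8, 9]. Barbarino et al. [10] prove robustness of volume minimization under a stronger form of it. The finite-sample bound in [5, Theorem 1] assumes near-anchor points and near-specialist annotators. We know of no earlier anchor-free guarantee, or exact necessary condition, for the trace. Section 3.2 shows that our condition for equal-skill annotators covers sets that are not sufficiently scattered.

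Some of our tools have precedents. Identity (2) below extends the calculation of [1, 2] to a change of basis with negative entries. Lemma 3 is an analogue of Klee's facet-centroid condition for minimum-volume simplices [11]. Inverted and rotated simplices are standard examples of non-uniqueness [7, 9, 12], and we adapt them to the trace.

## 2. Methods

### 2.1 Noisy Observation Model

Let $\Delta$ be the probability simplex on $L\ge3$ classes. Write $J$ for the all-ones matrix, $\circ$ for the entrywise product, and $\|\cdot\|$ for the sum of absolute entries.

A *crowd* consists of column-stochastic matrices $A^{(1)},\dots,A^{(R)}$. An image $x$ has true class posterior $p(x)\in\Delta$, and annotator $r$ draws its label from $A^{(r)}p(x)$. Let $S\subseteq\Delta$ be the closure of the set of posteriors.

Write $A=(a_{ij})$ for the mean CM and $a_j$ for its $j$th column. The mean *skill* is $\operatorname{tr}A/L$. The *margin* of $A$ is $\min_{i\ne j}(a_{ii}-a_{ij})$. A crowd is

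- *admissible* if this margin is positive, which is diagonal dominance in the sense of [1];
- *regular* if it is admissible and the $RL\times L$ matrix obtained by stacking its CMs has rank $L$.

The rank condition says that different posteriors produce different label distributions. It is also assumed in [5, Theorem 3(a)].

For real $k\in[1,L)$, define

$$H_k=\{p\in\Delta:\ \max_i p_i\le 1/k\},\qquad K_k=\operatorname{cone}(H_k)=\Big\{w\ge0:\ k\max_i w_i\le\sum_i w_i\Big\}.$$

For integer $k$, the set $H_k$ is the convex hull of the uniform distributions on $k$ classes. Larger $k$ means more ambiguity. The inclusion $\operatorname{conv}S\supseteq H_1$ holds exactly when every class has an anchor point.

### 2.2 Joint Estimation With Ambiguous Labels

Given $N$ labelled triples $(x_n,r_n,\tilde y_n)$, the loss of [1] is, up to a rescaling of $\lambda$,

$$-\frac1N\sum_{n=1}^N\log\big[\hat A^{(r_n)}\hat p(x_n)\big]_{\tilde y_n}+\lambda\operatorname{tr}\hat A. \tag{1}$$

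Hats denote estimates. As in [1], we first study the case of an exact fit. An estimated crowd *fits* $S$ if every $p\in S$ has some $\hat p\in\Delta$ with $\hat A^{(r)}\hat p=A^{(r)}p$ for all $r$. We say that $S$ *identifies* an admissible crowd if every other admissible crowd that fits $S$ has strictly larger trace. In these terms, [1, Theorem 1] says that the vertices of $\Delta$ identify every admissible crowd.

**Lemma 1 (Change of Basis).** *Suppose that the stacked true CMs have rank $L$, that $S$ spans $\mathbb R^L$, and that an estimate fits $S$. Then there is a matrix $P$ with $A^{(r)}=\hat A^{(r)}P$ for all $r$. Each row $P_j$ satisfies $\langle P_j,w\rangle\ge0$ for all $w\in\operatorname{cone}(S)$.*

*Moreover, whenever two CMs satisfy $A=\hat AP$, the columns of $P$ sum to one, and for all $u,\omega\in\mathbb R^L$,*

$$\sum_j\langle P_j,\ u-\omega\circ\hat a_j\rangle=\sum_i u_i-\sum_i\omega_i a_{ii}. \tag{2}$$

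*Proof.* Let $W$ and $\hat W$ be the stacked matrices. Since $S$ spans, the column space of $W$ lies in that of $\hat W$. Hence $\hat W$ has rank $L$ and $W=\hat WP$ for some $P$. The fit equations force $\hat p=Pp$, so $Pp\ge0$ on $S$.

Summing the rows of $A=\hat AP$ shows that the columns of $P$ sum to one. Equation (2) then follows from $\sum_jP_{ji}=1$ and $\sum_j\hat a_{ij}P_{ji}=a_{ii}$. ∎

With anchor points, $P$ is nonnegative, and this is what [1, 2] use. Without them, $P$ can have negative entries. We will choose $u$ and $\omega$ so that every test vector in (2) lies in $\operatorname{cone}(S)$.

### 2.3 Limits of Trace Regularization

We begin with an inequality for one CM, which we later apply to the mean of a crowd.

**Lemma 2 (Single Annotator).** *Let $A=\hat AP$, where $A$ and $\hat A$ are CMs and $\hat A$ has margin $\gamma>0$. Suppose that each row of $P$ is nonnegative on $K_k$ and that $\operatorname{tr}A>k+1$. Put $\alpha=(\operatorname{tr}A-1-k)/(\operatorname{tr}A-1+k)$. Then*

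$$\operatorname{tr}\hat A-\operatorname{tr}A\ \ge\ \alpha\gamma\sum_{i\ne j}|P_{ji}|\ \ge\ \tfrac12\alpha\gamma\,\|P-I\|. \tag{3}$$

*Proof.* Since $k+1<L$, we can choose $u$ with

$$\hat a_{ii}\le u_i\le1,\qquad \sum_iu_i=\max\{\operatorname{tr}\hat A,\ k+1\}.$$

By dominance, each vector $u-\hat a_j$ has entries in $[0,1]$. Its sum is at least $k$, so it lies in $K_k$. Equation (2) with $\omega=\mathbf 1$ gives $\max\{\operatorname{tr}\hat A,k+1\}\ge\operatorname{tr}A$. Therefore $\operatorname{tr}\hat A\ge\operatorname{tr}A$.

Now set $\hat g_j=(\hat a_{ii}-\hat a_{ij})_{i=1}^L$. Its $j$th entry is zero, its other entries lie in $[\gamma,1]$, and its sum is $\operatorname{tr}\hat A-1\ge\operatorname{tr}A-1$. Consider

$$\hat g_j-\alpha\operatorname{sign}(P_j)\circ\hat g_j .$$

This vector has entries in $[0,1+\alpha]$. Its sum is at least $(1-\alpha)(\operatorname{tr}A-1)=k(1+\alpha)$, so it lies in $K_k$. Pairing it with $P_j$ gives

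$$\langle P_j,\hat g_j\rangle\ge\alpha\gamma\sum_{i\ne j}|P_{ji}|.$$

By (2), the left sides sum to $\operatorname{tr}\hat A-\operatorname{tr}A$. The last inequality in (3) holds because the columns of $P$ sum to one. ∎

The lower bound rests on the *gap vectors* of the true mean CM,

$$g_j=(a_{ii}-a_{ij})_{i=1}^L,\qquad j=1,\dots,L.$$

For an admissible crowd, each is nonnegative and has sum $\operatorname{tr}A-1$.

**Lemma 3 (Gap Vectors Are Necessary).** *Let an admissible crowd have positive entries. If $g_j\notin\operatorname{cone}(S)$ for some $j$, then there are admissible estimates, arbitrarily close to the truth, that fit $S$ and have strictly smaller trace.*

*Proof.* The cone is closed because $S$ is a compact subset of $\Delta$. Choose $y$ with $\langle y,p\rangle\ge0$ on $S$ and $\langle y,g_j\rangle<0$. In every CM, keep column $j$ and replace each other column by

$$\hat a^{(r)}_i=\frac{a^{(r)}_i-\varepsilon y_i\,a^{(r)}_j}{1-\varepsilon y_i}.$$

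For small $\varepsilon>0$, this is an admissible crowd. For $p\in S$, put

$$\hat p_i=(1-\varepsilon y_i)p_i\quad(i\ne j),\qquad \hat p_j=(1-\varepsilon y_j)p_j+\varepsilon\langle y,p\rangle .$$

Then $\hat p\in\Delta$ and $\hat A^{(r)}\hat p=A^{(r)}p$ for all $r$. Finally,

$$\operatorname{tr}\hat A=\operatorname{tr}A+\varepsilon\langle y,g_j\rangle+O(\varepsilon^2)<\operatorname{tr}A. \qquad∎$$

The two lemmas give the same threshold.

**Theorem 1 (Multiple Annotators).** *Fix $R\ge1$ and $2\le\tau<L$. For a compact set $S\subseteq\Delta$, the following are equivalent.*

1. *$S$ identifies every regular crowd of $R$ annotators with $\operatorname{tr}A>\tau$.*
2. *$\operatorname{conv}S\supseteq H_{\tau-1}$.*

*If (2) fails, some regular crowd with positive entries and $\operatorname{tr}A>\tau$ has an admissible fit of strictly smaller trace.*

*Proof.* Put $k=\tau-1$. Suppose that condition 2 holds. Then $S$ spans $\mathbb R^L$. Take an admissible fit with $\operatorname{tr}\hat A\le\operatorname{tr}A$. Lemma 1 supplies $P$, and Lemma 2 applied to the mean CMs gives $P=I$. Hence $\hat A^{(r)}=A^{(r)}$ for every $r$.

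Suppose that condition 2 fails. Some extreme point $p$ of $H_k$ then lies outside $\operatorname{cone}(S)$. An extreme point has at most one coordinate strictly between $0$ and $1/k$. It therefore has at most $\lceil k\rceil\le L-1$ nonzero coordinates, and we can choose $j$ with $p_j=0$.

Define a CM $A_0$ whose $j$th column is $e_j$ and whose other columns are

$$kp_i\,e_i+(1-kp_i)\,e_j .$$

This annotator recognizes class $i$ with probability $kp_i$ and otherwise answers $j$. The matrix $A_0$ has nonnegative margin and trace $\tau$. Its $j$th gap vector is $kp$.

Give all $R$ annotators the CM

$$A=(1-\varepsilon-\varepsilon^2)A_0+\varepsilon I+\varepsilon^2J/L .$$

For small $\varepsilon>0$, it has positive entries and margin at least $\varepsilon$. Its trace is $\tau+\varepsilon(L-\tau)-\varepsilon^2(\tau-1)>\tau$.

It is also invertible. A kernel vector of a CM has zero sum, so it would be annihilated by $(1-\varepsilon-\varepsilon^2)A_0+\varepsilon I$. That matrix is triangular with positive diagonal once class $j$ is listed first.

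As $\varepsilon\to0$, the $j$th gap vector of $A$ tends to $kp$. It therefore lies outside the closed set $\operatorname{cone}(S)$ for small $\varepsilon$, and Lemma 3 applies. ∎

Taking $\tau=2$ shows that anchor points are necessary for a guarantee that covers every regular crowd. Above trace 2, the required confidence falls as $1/(\tau-1)$. The price of using very ambiguous images is that many different ones are needed.

**Corollary 1 (Number of Images).** *Let $k\le L-2$ be a positive integer. Suppose that $S$ identifies every regular crowd with trace above $k+1$, and that each posterior in $S$ has at least $m$ nonzero entries. Then $|S|\ge(L/k)^m$.*

*Proof.* By Theorem 1, the uniform distribution on any $k$ classes is a convex combination of points of $S$. Every $k$-set therefore contains the support of a point of $S$. A fixed set of at least $m$ classes lies in at most a fraction $(k/L)^m$ of all $k$-sets. ∎

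The worst-case annotator in Theorem 1 is perfect on some classes and useless on others. Crowds with more even skills tolerate more ambiguity.

**Theorem 2 (Individual Crowds).** *For a regular crowd, put $t=\operatorname{tr}A$, $s_{\max}=\max_i a_{ii}$ and $g_{\max}=\max_{i,j}(a_{ii}-a_{ij})$.*

1. *If $\operatorname{conv}S\supseteq H_k$ with $k<(t-2)/s_{\max}$, then $S$ identifies the crowd.*
2. *If the CMs have positive entries and $S\subseteq H_k$ with $k>(t-1)/g_{\max}$, then some admissible fit has trace below $t$.*

*If $A$ is doubly stochastic, then $(t-1)/g_{\max}\le t/s_{\max}$.*

*Proof.* For part 1, take an admissible fit with $\operatorname{tr}\hat A\le t$ and the matrix $P$ of Lemma 1. Choose

$$u_i=a_{ii},\qquad \omega_i=\max\{0,\ 2-\hat a_{ii}/a_{ii}\},\qquad w_j=u-\omega\circ\hat a_j .$$

Since $z(2-z)\le1$ for every real $z$, we have $\omega_i\hat a_{ij}\le\omega_i\hat a_{ii}\le a_{ii}$. Thus the entries of $w_j$ lie in $[0,s_{\max}]$. Strict dominance makes every entry other than the $j$th positive.

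Since $\omega_i\le2$, the sum of $w_j$ is at least $t-2>ks_{\max}$. Hence $w_j\in K_k$, and also $w_j\pm\varepsilon e_i\in K_k$ for $i\ne j$ and small $\varepsilon$. By (2),

$$0\le\sum_j\langle P_j,w_j\rangle=t-\sum_i\omega_ia_{ii}\le t-(2t-\operatorname{tr}\hat A)\le0 .$$

Every term $\langle P_j,w_j\rangle$ is therefore zero. Testing $P_j$ on $w_j\pm\varepsilon e_i$ gives $P_{ji}=0$ for $i\ne j$. So $P=I$.

For part 2, some gap vector has an entry $g_{\max}$ and sum $t-1<kg_{\max}$. It lies outside $K_k\supseteq\operatorname{cone}(S)$, so Lemma 3 applies.

Finally, if $A$ is doubly stochastic, the row containing $s_{\max}$ has an off-diagonal entry at most $1/L$. Since $s_{\max}\ge t/L$, this gives $g_{\max}\ge s_{\max}(1-1/t)$. ∎

Thus, for a regular crowd with positive entries and doubly stochastic mean, $H_k$ identifies the crowd when $k<(t-2)/s_{\max}$ and fails to when $k>t/s_{\max}$.

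### 2.4 Recovery From Finitely Many Labels

Both sides of the threshold carry over to the loss (1), with one label per sampled image.

**Theorem 3 (Finite Samples).** *Let the images be drawn i.i.d. from a fixed distribution with finite support, each labelled by a uniformly random annotator. Fix $\gamma>0$. Minimize (1) over all classifiers on that support and all crowds whose mean has margin at least $\gamma$.*

1. *Suppose that $A$ is invertible with margin at least $\gamma$, that $\operatorname{conv}S\supseteq H_k$, and that $\operatorname{tr}A>k+1$. For $\lambda=N^{-1/2}$, every minimizer estimates all the CMs and all the posteriors with error $O_P(N^{-1/2})$.*
2. *Suppose that some crowd with margin at least $\gamma$ fits $S$ and has trace $\operatorname{tr}A-c$, where $c>0$. Whenever $N\lambda\to\infty$, every minimizer satisfies $\operatorname{tr}\hat A\le\operatorname{tr}A-c+o_P(1)$.*

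The proof is in Appendix A. By part 2, each example of an admissible fit with smaller trace makes the estimator inconsistent for all sufficiently small $\gamma$.

## 3. Examples

### 3.1 Collapse for Hammer-Spammers

Give every annotator the CM

$$A=(s-b)I+bJ,\qquad b=\frac{1-s}{L-1},\qquad \frac1L<s<1.$$

These are the hammer-spammers used in the experiments of [1], with skill $s$.

**Proposition 1.** *Let $S=H_k$. If $k<L-2/s$, then $S$ identifies this crowd. If $\max\{1,L-1/s\}<k<L$, the infimum of the estimated skill over admissible fits is*

$$\frac1L+\Big(s-\frac1L\Big)\frac{L-k}{k(L-1)}\ <\ s. \tag{4}$$

*Proof.* The first claim is part 1 of Theorem 2.

For the second, put $v=b+(s-b)/k$, which equals the left side of (4). Every admissible fit satisfies $\hat a_{ii}\ge\max_{p\in H_k}(Ap)_i=v$. It remains to approach this bound.

Let $Q=J/k-(L/k-1)I$. For $p\in H_k$, the vector with entries

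$$\hat p_j=\frac{1/k-p_j}{L/k-1}$$

lies in $\Delta$ and satisfies $Q\hat p=p$. The matrix $AQ$ is invertible and has off-diagonal entries $v$. Its diagonal entries are $s-(Ls-1)/k$, which are positive and less than $v$.

Shift the columns of $AQ$ cyclically, and call the result $B$. Then $B$ is a positive CM that fits $S$ and has trace $Lv$. Its margin is zero.

To make the margin positive, set

$$M=(1-\eta^2)B+\eta^2I,\qquad \hat A=M\big((1+\eta)I-\eta J/L\big).$$

The matrix $M$ has positive margin. The second factor scales each row and subtracts a constant from it, so $\hat A$ has positive margin too. For small $\eta>0$, it is a positive CM and

$$\hat A^{-1}B=\frac{M^{-1}B+\eta J/L}{1+\eta}\ge0,$$

because $M^{-1}B=I+O(\eta^2)$. Hence $\hat A$ fits $S$, and $\hat A\to B$ as $\eta\to0$. ∎

For $L=10$ and $s=1/2$, recovery is exact for $k<6$. For every $k>8$, the infimum of the estimated skill is below $1/9$, against a chance level of $1/10$.

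### 3.2 Comparing With Volume-Based Approaches

Let

$$\mathcal C=\{x:\mathbf 1^\top x\ge\sqrt{L-1}\,\|x\|_2\}.$$

This is the cone over the ball inscribed in $\Delta$. Following [5], a set $S$ is *sufficiently scattered* if $\mathcal C\subseteq\operatorname{cone}(S)$ and the only orthogonal matrices $O$ with $\operatorname{cone}(S)\subseteq\operatorname{cone}(O)$ are permutations.

The inscribed ball contains points with a coordinate equal to $2/L$. Hence $H_k$ is not sufficiently scattered for $k>L/2$. Yet if all diagonal entries of $A$ equal $s>4/L$, Theorem 2 identifies a regular crowd from $H_k$ throughout the range $L/2<k<L-2/s$. The guarantees in [4, 5] that rest on scattering do not cover these sets.

In the other direction, those guarantees cannot be transferred to the trace, however accurate the annotators are.

**Proposition 2.** *For every admissible crowd with positive entries, there is a finite, sufficiently scattered set $S$ that has an admissible fit of strictly smaller trace.*

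*Proof.* Since $L\ge3$, there is a nonzero antisymmetric matrix $Z$ with $Z\mathbf 1=0$. Averaging $Z^2$ over simultaneous permutations of its rows and columns gives $-c(I-J/L)$ for some $c>0$. Dominance gives

$$\operatorname{tr}\big(A(I-J/L)\big)=\operatorname{tr}A-1>0.$$

After permuting $Z$, we may therefore assume $\operatorname{tr}(AZ^2)<0$. After changing its sign, we may also assume $\operatorname{tr}(AZ)\le0$.

For small $\varepsilon>0$, the rotation $U=e^{\varepsilon Z}$ fixes $\mathbf 1$ and satisfies $\operatorname{tr}(AU)<\operatorname{tr}A$. Put

$$Q=U\big((1+\delta)I-\delta J/L\big),\qquad \hat A^{(r)}=A^{(r)}Q.$$

Choose $\varepsilon$ small and then $\delta>0$ small. These matrices form an admissible crowd with trace below $\operatorname{tr}A$. The simplex $Q\Delta$ contains the inscribed ball of $\Delta$ enlarged by the factor $1+\delta$.

Take a polytope lying between the enlargements of that ball by $1+\delta/2$ and $1+\delta$. Let $S$ be the vertex set of its intersection with $\Delta$. Then $S\subseteq Q\Delta$, so the estimate fits $S$. Also $\mathcal C\subseteq\operatorname{cone}(S)$.

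Finally, suppose that $\operatorname{cone}(S)\subseteq\operatorname{cone}(O)$ with $O$ orthogonal. Each column $o$ of $O$ is nonnegative on $\operatorname{cone}(S)$. It thus lies in the dual cone of $\mathcal C$, which means $\mathbf 1^\top o\ge\|o\|_2=1$. The squares of these $L$ column sums add up to $L$, so each sum equals one.

It follows that $x=\mathbf 1-o$ lies in $\mathcal C$ and is orthogonal to $o$. If $x$ had only positive coordinates, it would be interior to $\operatorname{cone}(S)$, forcing $o=0$. So some $o_i=1$, and $o=e_i$. Hence $O$ is a permutation. ∎

## 4. Discussion and Conclusion

The single-label assumption of [1] can be replaced by a covering condition on the posteriors. For regular crowds with trace above $\tau$, covering $H_{\tau-1}$ is both necessary and sufficient. The mechanism differs from that of volume regularization. The trace needs the posteriors to cover the gap vectors, and these depend on the annotators.

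Some limitations remain. Our positive results use a rank condition that the single-label theorem of [1] does not need. They treat dominance of the estimate as a constraint and concern global minimizers, so they make no claim about gradient descent. Theorem 3 assumes finitely many image types, and its constants depend on the instance. For hammer-spammers, we place the threshold between $L-2/s$ and $L-1/s$ when $L-1/s>1$, and its exact value remains open.

## References

[1] R. Tanno, A. Saeedi, S. Sankaranarayanan, D. C. Alexander and N. Silberman. Learning from noisy labels by regularized estimation of annotator confusion. CVPR, 2019. arXiv:1902.03680.

[2] S. Sukhbaatar, J. Bruna, M. Paluri, L. Bourdev and R. Fergus. Training convolutional networks with noisy labels. arXiv:1406.2080, 2014.

[3] L. Zhang, R. Tanno, et al. Disentangling human error from the ground truth in segmentation of medical images. NeurIPS, 2020. arXiv:2007.15963.

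[4] X. Li, T. Liu, B. Han, G. Niu and M. Sugiyama. Provably end-to-end label-noise learning without anchor points. ICML, 2021. arXiv:2102.02400.

[5] S. Ibrahim, T. Nguyen and X. Fu. Deep learning from crowdsourced labels: coupled cross-entropy minimization, identifiability, and regularization. ICLR, 2023. arXiv:2306.03288.

[6] Y. Zhang, G. Niu and M. Sugiyama. Learning noise transition matrix from only noisy labels via total variation regularization. ICML, 2021. arXiv:2102.02414.

[7] K. Huang, N. D. Sidiropoulos and A. Swami. Non-negative matrix factorization revisited: uniqueness and algorithm for symmetric decomposition. IEEE Trans. Signal Processing, 2014.

[8] X. Fu, W.-K. Ma, K. Huang and N. D. Sidiropoulos. Blind separation of quasi-stationary sources: exploiting convex geometry in covariance domain. IEEE Trans. Signal Processing, 2015.

[9] C.-H. Lin, W.-K. Ma, W.-C. Li, C.-Y. Chi and A. Ambikapathi. Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: the no-pure-pixel case. IEEE Trans. Geoscience and Remote Sensing, 2015.

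[10] G. Barbarino, N. Gillis and S. Saha. Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291, 2025.

[11] V. Klee. Facet-centroids and volume minimization. Studia Sci. Math. Hungar., 1986.

[12] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen and S. H. Jensen. Theorems on positive data: on the uniqueness of NMF. Computational Intelligence and Neuroscience, 2008.

## A. Proof of Theorem 3

Constants $C$ may depend on the fixed instance, $k$ and $\gamma$, but not on $N$ or the estimate. For an estimate with margin at least $\gamma$, put

$$\varepsilon=\max_{x,r}\|\hat A^{(r)}\hat p(x)-A^{(r)}p(x)\|,\qquad D=\operatorname{tr}\hat A-\operatorname{tr}A .$$

Let $E$ be the largest error in any CM or posterior.

**A deterministic bound.** Under the assumptions of part 1, we claim that

$$E\le C(D+C\varepsilon). \tag{5}$$

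Since $E$ and $D$ are bounded, we may assume that $\varepsilon$ is below a fixed small constant. By convexity, every $p\in H_k$ has some $\hat p\in\Delta$ that fits it to within $\varepsilon$ for all annotators.

Put $Q=A^{-1}\hat A$ and $z=\mathbf 1/L$. The vector $p-Q\hat p$ has zero sum and norm at most $C\varepsilon$. Since $z$ lies in the relative interior of $H_k$,

$$H_k\subseteq Q\Delta+\delta(H_k-z),\qquad \delta=C\varepsilon<1.$$

Comparing support functions gives $(1-\delta)H_k+\delta z\subseteq Q\Delta$.

Thus $\hat A$ fits $H_k$ exactly when the true CM is replaced by

$$A'=A\big((1-\delta)I+\delta J/L\big).$$

This CM is invertible and within $C\varepsilon$ of $A$. For small $\varepsilon$, its trace exceeds $k+1$ by a fixed amount. Lemmas 1 and 2 give a matrix $P$ with $A'=\hat AP$ and

$$\|\hat A-A'\|\le\|I-P\|\le C(\operatorname{tr}\hat A-\operatorname{tr}A').$$

Consequently $F:=\varepsilon+\|\hat A-A\|$ is at most $C(D+C\varepsilon)$.

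Any pair $(p,\hat p)$ that fits to within $\varepsilon$ satisfies $\|A(\hat p-p)\|\le F$, and so $\|\hat p-p\|\le CF$. This bounds the posterior errors. It also gives $\|(\hat A^{(r)}-A^{(r)})p\|\le CF$ on $H_k$. Since $H_k$ spans $\mathbb R^L$, this proves (5). In particular, $-D\le C\varepsilon$.

**Sampling.** Let $\tilde f_{x,r}$ be the empirical label distribution for image $x$ and annotator $r$, and let $\pi_{x,r}$ be their empirical frequency. Up to a term independent of the estimate, (1) equals

$$\sum_{x,r}\pi_{x,r}\,\mathrm{KL}\big(\tilde f_{x,r}\,\big\|\,\hat A^{(r)}\hat p(x)\big)+\lambda\operatorname{tr}\hat A .$$

With probability tending to one, every $\pi_{x,r}$ exceeds a positive constant. Moreover, $\|\tilde f_{x,r}-A^{(r)}p(x)\|=O_P(N^{-1/2})$. At any exact fit, the sum of divergences is $O_P(1/N)$, because KL divergence is at most $\chi^2$ divergence.

For part 1, compare a minimizer with the truth. Pinsker's inequality gives, for some constant $c_0>0$,

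$$c_0\varepsilon^2+\lambda D\le O_P(1/N).$$

Using $-D\le C\varepsilon$ and $\lambda=N^{-1/2}$, we obtain $\varepsilon=O_P(N^{-1/2})$. The same inequality gives $D\le O_P(N^{-1/2})$. Equation (5) now proves part 1.

For part 2, compare a minimizer with the exact fit of smaller trace. This gives $\lambda(D+c)\le O_P(1/N)$, and the claim follows because $N\lambda\to\infty$. ∎
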